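# Best-of-Both-Worlds Decoupled Bandits: The Tight Price of Robustness and of Adapting to the Number of Good Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the decoupled $K$-armed bandit problem, in which the arm whose loss is incurred and the arm whose loss is observed are chosen separately. Sekiya and Ito (2026) obtain regret $\mathcal O(\sqrt{KT})$ in adversarial regimes and $\mathcal O(\sum_{i\ne i^\star}\frac{\log K}{\Delta_i})$ in stochastic regimes with a unique optimal arm. We strengthen both guarantees with one anytime algorithm and drop uniqueness.

In adversarial regimes, the regret against the average of the best $m$ arms is $\mathcal O(\sqrt{\phi(m)KT/m})$ for all $m$ at once. Up to constants, a profile $\phi$ is achievable if and only if $\sum_j 1/\phi(2^j)=\mathcal O(1)$. The same condition characterizes the stochastic rate $\phi(m)K/(m\Delta_{\min})$ with $m$ optimal arms.

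In stochastic regimes, the algorithm can also match *any* given policy on every instance, up to a factor $1+\mathcal O(\varepsilon)$ and a small additive term. For $\varepsilon\ge e^{-K}$, its adversarial regret is then $\mathcal O(\sqrt{KT/\varepsilon})$. We prove that this trade-off is tight.

## 1 Introduction

In the decoupled bandit problem [Avner et al., 2012], the player exploits one arm and explores another in each round. A best-of-both-worlds (BOBW) algorithm has adversarial regret $\mathcal O(\sqrt{KT})$ and stochastic regret bounded in $T$. The best published stochastic bound that we know for such an algorithm is
$$\mathcal O\big(C_1(1+\log(\sqrt{KC_2}/C_1))\big),\qquad C_p=\sum_{i:\Delta_i>0}\Delta_i^{-p},$$
which is Theorem 5.4 of Sekiya and Ito [2026].

That theorem leaves two questions open besides its logarithmic factor. First, both of its bounds pay for all $K$ arms, even when many arms are good and finding one of them would suffice. Second, it does not say how much stochastic performance must be given up for adversarial robustness. We answer both questions with matching upper and lower bounds.

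**Table 1:** Regret bounds up to constant factors. Here $\phi_0(m)\asymp\min\{\log^2(2m),\log K\}$, and $\Gamma_\phi$ is defined in (2). Starred bounds assume a unique optimal arm.

| Algorithm | Stochastic regimes | Adversarial regimes, against the best $m$ arms |
|---|---|---|
| Rouyer and Seldin [2020] | $\sqrt{KC_1/\Delta_{\min}}$ * | $\sqrt{KT}$ |
| Jin et al. [2023] | $\sqrt{KC_2}$ | $\sqrt{KT}$ |
| Sekiya and Ito [2026] | $C_1(1+\log(\sqrt{KC_2}/C_1))$ * | $\sqrt{KT}$ |
| This work, explicit | $\Gamma_{\phi_0}\lesssim\max_k k/\Delta_{(k)}\le C_1$ | $\sqrt{\phi_0(m)KT/m}$ |
| This work, any policy $\pi$ | $(1+5\varepsilon)R_T(\pi)+\mathcal O\big(\frac{\varepsilon^4}{K^2\Delta_{\min}}\big)$, with no other constant | $\sqrt{(\frac{\phi_0(m)K}{m}+\log\frac1\varepsilon)\frac T\varepsilon}$ |

Our first contribution replaces $K$ by $\phi(m)K/m$ in both regimes, without knowledge of $m$. The case $m=1$ recovers the minimax rate $\sqrt{KT}$. Against the best half of the arms, the adversarial regret is only $\mathcal O(\sqrt{T\log K})$. The stochastic bound is never of larger order than the earlier ones, and it can be polynomially smaller even with a unique optimal arm.

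Our second contribution is a reduction that makes an arbitrary policy robust. The policy needs no adversarial guarantee and no stability property. Any improvement for the purely stochastic problem therefore carries over to the BOBW problem, almost with its leading constant.

Our third contribution consists of three lower bounds:

- The condition $\sum_j1/\phi(2^j)=\mathcal O(1)$ is necessary in each regime separately.
- For some policy, adversarial regret $\lambda\sqrt{KT}$ forces a stochastic loss factor of $1+\Omega(\lambda^{-2})$.
- No gain from $m$ is possible against adaptive adversaries.

The last bound shows that an analysis valid against adaptive adversaries, such as the usual analysis of Follow the Regularized Leader, cannot give our result. We use a randomly seeded tournament instead.

## 2 Related work

Rouyer and Seldin [2020] gave the first BOBW guarantee for decoupled bandits. Jin et al. [2023] allowed several optimal arms, and Kim et al. [2026] reduced the computational cost. Sekiya and Ito [2026] also proved lower bounds for monotone, permutation-invariant guarantees.

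Regret against a quantile of the experts was introduced for full information by Chaudhuri et al. [2009]. In ordinary stochastic bandits with $m\le K/2$ optimal arms, the minimax rate is $\widetilde\Theta(\sqrt{KT/m})$, but no algorithm attains it for all $m$ at once [Zhu and Nowak, 2020; Ji et al., 2026].

Katz-Samuels and Jamieson [2020] and Zhao et al. [2023] use random subsets of several sizes for stochastic pure exploration, with guarantees up to logarithmic factors. We borrow this idea. Carpentier and Locatelli [2016] proved an earlier lower bound based on dividing a budget among scales.

Our other ingredients have the following origins:

- Geometrically increasing sample sizes in a tournament come from median elimination [Even-Dar et al., 2006].
- The confidence levels in our search procedure resemble those of MOSS [Audibert and Bubeck, 2009].
- The cost of that procedure involves the gap entropy of Chen and Li [2016]; see also Aronow et al. [2026] and Yao et al. [2026].
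- The combining step is the $(\mathcal A,\mathcal B)$-Prod update of Sani et al. [2014], which builds on Even-Dar et al. [2008]. Its standard tuning costs $\sqrt{T\log T}$. Lemma 5.4 gives a different stochastic analysis that avoids the $\log T$ factor and tolerates ties.

## 3 Problem setup

There are $K\ge2$ arms. In round $t$, the player chooses $A_t$ and $B_t$, incurs $\ell_{t,A_t}$, and observes only $\ell_{t,B_t}$, where $\ell_t\in[0,1]^K$. As in Sekiya and Ito [2026], the loss vectors are fixed in advance in adversarial regimes and are i.i.d. with mean $\mu$ in stochastic regimes. Define
$$R_T^{(m)}=\max_{|S|=m}\mathbb E\sum_{t=1}^T\Big(\ell_{t,A_t}-\frac1m\sum_{i\in S}\ell_{t,i}\Big).$$
The usual pseudo-regret is $R_T=R_T^{(1)}$. We write $a\lesssim b$ when $a\le Cb$ for a universal constant $C$.

Since $R_T^{(m)}$ is non-increasing in $m$, it suffices to treat $m\in\mathcal M=\{1,2,4,\dots\}\cap[1,K]$. A profile $\phi:\mathcal M\to[1,\infty)$ is *admissible* if it is non-decreasing and
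$$\sum_{m\in\mathcal M}\frac1{\phi(m)}\le1.\tag{1}$$
One example is $\phi_0(m)=4\min\{(1+\log_2m)^2,\,1+\log_2K\}$.

In stochastic regimes, let $\Delta_i=\mu_i-\min_j\mu_j$ and $R_\infty=\lim_TR_T$. We assume that some gap is positive, and list the positive gaps as $\Delta_{\min}=\Delta_{(1)}\le\Delta_{(2)}\le\cdots$.

For $r\ge1$, *shell* $r$ consists of the $n_r$ arms with $2^{-r}<\Delta_i\le2^{1-r}$. Let $\bar s$ be the last nonempty shell, and set
$$h_r=4^rn_r,\qquad H_s=\sum_{r\le s}h_r,\qquad G_s=\sum_{r\le s}h_r\log\frac{eH_s}{h_r},\qquad N_s=|\{i:\Delta_i\le2^{-s}\}|.$$
Empty shells contribute zero. Our complexity measure is
$$\Gamma_\phi=\sum_{s=1}^{\bar s}2^{-s}\tau_s,\qquad \tau_s=\min_{m\in\mathcal M,\ m\le N_{s+1}}\phi(m)\Big(\frac{G_s}m+4^s\Big).\tag{2}$$
Up to a constant, $\tau_s$ is the time our algorithm needs to find an arm with gap $\mathcal O(2^{-s})$. Note that $\Gamma_\phi\ge2^{\bar s}\ge1/\Delta_{\min}$.

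## 4 Algorithms

Fix an admissible $\phi$ and $\varepsilon\in(0,1/4]$. D-Bracket supplies the adversarial guarantee, and D-Search supplies the explicit stochastic guarantee. The final algorithm, D-Guard, combines D-Bracket with D-Search or with any other policy.

### 4.1 Seeded brackets

**Lemma 4.1.** *Given finitely many weights $v_i>0$ with $\sum_iv_i\le1$, there is a binary tree with leaves $i$ and rates $q_x$ on its internal nodes such that $\sum_xq_x\le1$, and the successive ancestors $x_0,x_1,\dots$ of leaf $i$ satisfy $q_{x_k}\ge(3/2)^kv_i/6$.*

We call this tree the *bracket* of $v$.

### 4.2 D-Bracket

Order the arms uniformly at random. Give the arm in position $k$ the weight
$$v_k=\frac1{2K}+\frac12\sum_{m\in\mathcal M}\frac{m}{\phi(m)K}\Big(1+\frac{km}K\Big)^{-2}.\tag{3}$$
These weights sum to at most $1$, by (1) and an integral comparison. Build their bracket.

In each round, every leaf proposes its own arm. Every internal node runs AdaHedge [de Rooij et al., 2014] on its two children. It draws a child from its current weights and forwards that child's proposal. The root's proposal is denoted by $b_t$.

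At most one node is then audited. Node $x$ is audited with probability $\varepsilon q_x$, independently of everything so far. It picks a child by a fair coin, explores that child's proposal, and charges the child $2/(\varepsilon q_x)$ times the observed loss. All other losses passed to AdaHedge in this round are zero.

### 4.3 D-Search

The subroutine $\mathrm{Find}(m,n)$ uses at most $n$ observations.

1. Keep each arm independently with probability $\min\{1,4/m\}$. If none is kept, return arm 1. Give each kept arm level $0$ and index $-\infty$.
2. Promote an arm of smallest index by one level. If this is the $k$-th promotion of any arm to level $l$, draw
$$\big\lceil2\cdot4^l\log\big(e+n/(k4^l)\big)\big\rceil$$
fresh samples of the arm. Set its index to their mean minus $2^{-l}$.
3. Repeat step 2 until $n$ samples have been drawn, stopping during a promotion if necessary. Choose one of the $n$ samples uniformly and return its arm.

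Phase $j=0,1,\dots$ of D-Search lasts $2n$ rounds, where $n=2^j$. For $m\in\mathcal M$ and $k\ge1$, put $v_{m,k}=1/(2k^2\phi(m))$. For each pair with $v_{m,k}n\ge1$, run $\mathrm{Find}(m,\lfloor v_{m,k}n\rfloor)$.

The returned arms then play a knockout tournament on the bracket of their weights $v_{m,k}$. At node $x$, each of the two arms is sampled $\lfloor q_xn/2\rfloor$ times, and the smaller total loss wins. Ties are broken arbitrarily.

The searches and the tournament each use at most $n$ observations. The winner is exploited throughout the next phase. Arm 1 is exploited when no winner is available.

### 4.4 D-Guard

Let $\pi$ be any policy, and put $\delta=(\varepsilon/K)^5$. In round $t$, let $a_t$ be the arm that $\pi$ would exploit in its next step. After $a_t$ and $b_t$ are drawn, the observation is assigned independently as follows.

- With probability $1-2\varepsilon$, it goes to $\pi$, which advances one step. In all other rounds $\pi$ is paused.
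- With probability $\varepsilon$, it goes to D-Bracket, which audits node $x$ with conditional probability $q_x$.
- With probability $\varepsilon$, the round is a *comparison round*. By a fair coin, we either explore $a_t$ and set $z_t=2\ell_{t,a_t}/\varepsilon$, or explore $b_t$ and set $z_t=-2\ell_{t,b_t}/\varepsilon$.

Outside comparison rounds, $z_t=0$. The player exploits $b_t$ with probability $w_t=W_t/(1+W_t)$ and $a_t$ otherwise. In the epoch $2^j\le t<2^{j+1}$, the weights are
$$W_{2^j}=\delta,\qquad W_{t+1}=W_t(1+\eta_jz_t),\qquad \eta_j=\min\Big\{\frac\varepsilon4,\sqrt{\varepsilon2^{-j}\log(1/\delta)}\Big\}.$$
The weight is reset to $\delta$ at the start of each epoch.

## 5 Regret upper bounds

Proofs omitted from Sections 4 and 5 are in Appendix A.

### 5.1 Analysis of D-Bracket

**Lemma 5.1.** *The proposals $b_t$ satisfy:*

*(i) $R_T^{(m)}\lesssim\sqrt{\phi(m)KT/(m\varepsilon)}$ for every $m\in\mathcal M$ in adversarial regimes;*

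*(ii) $R_T\lesssim K^3/(\varepsilon\Delta_{\min})$ in stochastic regimes.*

The crude bound in (ii) suffices because D-Guard multiplies it by $\mathcal O(\delta)$.

### 5.2 Analysis of D-Search

**Lemma 5.2.** *There is a universal constant $C$ such that, if $m\le N_{s+1}$ and $n\ge\max\{1,CG_s/m\}$, then $\mathrm{Find}(m,n)$ returns an arm with gap at most $2^{-s}$ with probability at least $1/2$.*

**Lemma 5.3.** *In stochastic regimes, D-Search has $R_\infty\lesssim\Gamma_\phi$.*

### 5.3 Analysis of D-Guard

**Lemma 5.4.** *In adversarial regimes,*
$$\mathbb E\sum_{t\le T}(\ell_{t,A_t}-\ell_{t,b_t})\lesssim\sqrt{T\log(1/\delta)/\varepsilon}.$$
*In stochastic regimes,*
$$R_T\le\frac{1+\delta}{1-2\varepsilon}R_T(\pi)+e\delta\,\mathbb E\sum_{t\le T}\Delta_{b_t}.$$

**Theorem 5.5 (Regret Upper Bound for D-Guard).** *For every admissible $\phi$, every $\varepsilon\in(0,1/4]$ and every policy $\pi$, the following hold at all horizons $T$.*

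*(i) In adversarial regimes, for all $m\in\mathcal M$,*
$$R_T^{(m)}\lesssim\sqrt{\Big(\frac{\phi(m)K}m+\log\frac1\varepsilon\Big)\frac T\varepsilon}.$$

*(ii) In stochastic regimes, with any number of optimal arms,*
$$R_T\le(1+5\varepsilon)R_T(\pi)+\mathcal O\Big(\frac{\varepsilon^4}{K^2\Delta_{\min}}\Big).$$

*(iii) If $\pi$ is D-Search and $\varepsilon=1/4$, then $R_T^{(m)}\lesssim\sqrt{\phi(m)KT/m}$ in adversarial regimes and $R_T\lesssim\Gamma_\phi$ in stochastic regimes.*

*Proof.* Admissibility gives $\phi(m)\ge1+\log_2m$, so
$$\phi(m)K/m\ge(1+\log m)(1+\log(K/m))\ge\log K.$$
Since $\log(1/\delta)=5\log(K/\varepsilon)$, part (i) follows from Lemmas 5.1(i) and 5.4. Part (ii) follows from Lemmas 5.1(ii) and 5.4, because $(1+\delta)/(1-2\varepsilon)\le1+5\varepsilon$. Part (iii) then follows from Lemma 5.3 and $\Gamma_\phi\ge1/\Delta_{\min}$. □

The next proposition shows that Theorem 5.5(iii) with $\phi=\phi_0$ implies both bounds of Sekiya and Ito [2026].

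**Proposition 5.6 (Size of the Stochastic Bound).**

*(i) If at least $m\in\mathcal M$ arms are optimal, then $\Gamma_\phi\lesssim\phi(m)\big(\frac{C_1}m+\frac1{\Delta_{\min}}\big)\lesssim\frac{\phi(m)K}{m\Delta_{\min}}$.*

*(ii) On every instance, $\Gamma_{\phi_0}\lesssim\max_kk/\Delta_{(k)}\le C_1$.*

*(iii) If $\Delta_{(k)}=(k/K)^{3/4}$ for $1\le k<K$, then $\Gamma_{\phi_0}\lesssim K^{3/4}$, whereas $\max_kk/\Delta_{(k)}\ge K-1$.*

*Remark 5.7 (The Additive Term).* Suppose that $\pi$ is invariant under relabeling of the arms, and that the losses are Bernoulli with means in $[1/4,3/4]$. Then $R_\infty(\pi)\gtrsim1/(K^2\Delta_{\min})$ (Appendix A.7). In this case Theorem 5.5(ii) becomes $R_\infty\le(1+\mathcal O(\varepsilon))R_\infty(\pi)$, with no additive term.

## 6 Regret lower bounds

The proofs are in Appendix B. We first show that (1) is necessary up to a constant, even if only one regime is considered.

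**Theorem 6.1 (Price of Adapting to $m$).** *Let $\phi:\mathcal M\to[1,\infty)$ and $T\ge256K\max_m\phi(m)$. Suppose that an algorithm, which may know $T$, has one of the following properties:*

*(a) $R_T^{(m)}\le\sqrt{\phi(m)KT/m}$ for every $m\in\mathcal M$ and every fixed loss sequence;*

*(b) $R_T\le\phi(m)K/(m\Delta_{\min})$ for every $m\in\mathcal M$ and every Bernoulli instance with at least $m$ optimal arms.*

*Then $\sum_{m\in\mathcal M}1/\phi(m)\lesssim1$.*

For example, $\phi(m)\asymp\log^{1.1}(2m)$ is achievable uniformly in $K$, and $\phi(m)\asymp\log(2m)$ is not.

Next, let $\pi_0$ be the policy that always explores arm 1. It exploits arm 1 if that arm's empirical mean is below $1/2$, and arm 2 otherwise.

**Theorem 6.2 (Price of Robustness).** *There is a universal $c>0$ with the following property. Let $K\ge4$ and $\lambda\ge1$. If an algorithm has $R_T\le\lambda\sqrt{KT}$ for all $T$ and all fixed loss sequences, then on some Bernoulli instance with a unique optimal arm and $R_\infty(\pi_0)<\infty$,*
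$$R_\infty\ge\Big(1+\frac c{\lambda^2}\Big)R_\infty(\pi_0)+\frac c{\lambda^2\Delta_{\min}}.$$

Thus the guarantee of Theorem 5.5(ii) for $\pi=\pi_0$ forces $\lambda\gtrsim\varepsilon^{-1/2}$. Theorem 5.5(i) with $\phi_0$ attains this order whenever $\varepsilon\ge e^{-K}$.

Finally, the adversarial improvement requires the losses to be fixed in advance.

**Proposition 6.3 (Adaptive Adversaries).** *Let $K$ be even and $T\ge K$. For every algorithm, some adversary that sees past explorations forces $R_T^{(m)}\ge\sqrt{KT}/160$ for all $m\le K/2$.*

## 7 Conclusion

In decoupled bandits, one summability condition determines the cost of adapting to the number of good arms in both regimes. Adversarial regret $\lambda\sqrt{KT}$ costs a worst-case factor $1+\Theta(\lambda^{-2})$ in stochastic regret, for $\lambda$ between a universal constant and $e^{K/2}$. We do not claim that $\Gamma_\phi$ is optimal on every gap vector. In particular, we leave open whether the entropy factor in $G_s$ is necessary.

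## References

- P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- O. Avner, S. Mannor, O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. ICML, 2012.
- A. Carpentier, A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
- K. Chaudhuri, Y. Freund, D. Hsu. A parameter-free hedging algorithm. NeurIPS, 2009.
- L. Chen, J. Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. COLT, 2016.
- S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.
- E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. Machine Learning, 2008.
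- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- K. Ji, Q. Di, Q. Zhao, H. Zhao, Q. Gu. Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659, 2026.
- T. Jin, J. Liu, H. Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. NeurIPS, 2023.
- J. Katz-Samuels, K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.
- C. Kim, J. Lee, M. Oh. Follow-the-perturbed-leader for decoupled bandits: Best-of-both-worlds and practicality. ICML, 2026.
- C. Rouyer, Y. Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. COLT, 2020.
- A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. NeurIPS, 2014.
- H. Sekiya, S. Ito. Near-optimal best-of-both-worlds algorithms for decoupled exploration and exploitation in multi-armed bandits. NeurIPS, 2026.
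- J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
- Y. Zhao, C. Stephens, C. Szepesvári, K.-S. Jun. Revisiting simple regret: Fast rates for returning a good arm. ICML, 2023.
- Y. Zhu, R. Nowak. On regret with multiple best arms. NeurIPS, 2020.

## A Proofs for upper bound analysis

### A.1 Proof of Lemma 4.1

Let $\sigma_i$ be the least integer with $(2/3)^{\sigma_i}\le v_i$. Run through integer stages $\sigma$ in decreasing order, starting from $\max_i\sigma_i$. At stage $\sigma$, add the leaves with $\sigma_i=\sigma$ to a pool. Pair the pool's members, leaving at most one unpaired, and replace each pair by a parent of rate $\frac14(2/3)^\sigma$. Stop when all leaves have entered and one member remains.

The ancestors of leaf $i$ are created at distinct stages, all at most $\sigma_i$. Since $(2/3)^{\sigma_i}>2v_i/3$, this gives the lower bound on their rates.

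Let $P_\sigma$ be the pool size before pairing. Using $\lceil P/2\rceil-1\le(P-1)/2$, induction gives
$$\lfloor P_\sigma/2\rfloor\le P_\sigma-1\le\sum_{i:\sigma_i\ge\sigma}2^{\sigma-\sigma_i}.$$
The rates therefore sum to at most $\frac14\sum_i(2/3)^{\sigma_i}\sum_{d\ge0}(3/4)^d\le1$. □

### A.2 Proof of Lemma 5.1

We use Theorem 6 of de Rooij et al. [2014], rescaled and specialized to two experts. For any losses $y_t\in[0,B]^2$, AdaHedge with weights $(u_t,1-u_t)$ has regret at most $2\sqrt V+3B$, where $V=\sum_tu_t(1-u_t)(y_{t1}-y_{t2})^2$.

Condition on the ordering of the arms. Fix a node $x$ and put $q=\varepsilon q_x$. Given the past and the proposals, the node's loss estimates are unbiased, lie in $[0,2/q]$, and satisfy $\mathbb E(y_{t1}-y_{t2})^2\le4/q$. By Jensen's inequality, the expected cumulative loss of the node exceeds that of either child by at most
$$4\sqrt{\frac1q\,\mathbb E\sum_{t\le T}u_t(1-u_t)}+\frac6q.\tag{4}$$

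*Part (i).* The excess is at most $\min\{T,\,2\sqrt{T/q}+6/q\}\le8\sqrt{T/q}$. Sum this along the path from the leaf in position $k$ to the root. By Lemma 4.1, the regret against that leaf's arm is $\mathcal O(\sqrt{T/(\varepsilon v_k)})$.

Fix $S$ with $|S|=m$, and let $k$ be the first position occupied by an arm of $S$. This arm is uniform on $S$. Because the losses are fixed, its expected cumulative loss equals the average over $S$. Also, $\mathbb Ek=(K+1)/(m+1)\le K/m$. By (3),
$$\mathbb E\,v_k^{-1/2}\le\sqrt{2\phi(m)K/m}\;\mathbb E(1+km/K)\le2\sqrt{2\phi(m)K/m}.$$
Averaging over the ordering proves (i).

*Part (ii).* Call a node *good* if its subtree contains an optimal arm. Let $R(x)$ be the regret of the proposals of $x$. Good leaves have zero regret. If both children of $x$ are good, then $R(x)$ is at most the sum of their regrets.

If only the child $x'$ is good, the other child always proposes a suboptimal arm. Hence $\mathbb E\sum_tu_t(1-u_t)\le R(x)/\Delta_{\min}$. By (4) and the AM–GM inequality,
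$$R(x)\le2R(x')+\frac{28}{q\Delta_{\min}}.$$

Since $v_k\ge1/(2K)$, Lemma 4.1 gives $q\ge\varepsilon/(12K)$. It also shows that the depth $D$ satisfies $(3/2)^{D-1}\le12K$, so $2^D\lesssim K^2$. Induction from the leaves gives $R(\mathrm{root})\lesssim K^3/(\varepsilon\Delta_{\min})$. □

### A.3 Proof of Lemma 5.2

With probability at least $1-e^{-4}$, the best kept arm $a$ has $\Delta_a\le2^{-s-1}$. Consider the $k$-th promotion to level $l$. By Hoeffding's inequality, a deviation of $2^{-l}$ in a given direction has conditional probability at most
$$\big(e+n/(k4^l)\big)^{-4}\le\min\{1/16,\ e^{-3}k4^l/n\}.\tag{5}$$

Whether a promotion can be completed is determined before its samples are drawn. Suppose that the completed promotion of $a$ to level $l$ is the $k_l$-th promotion to that level. Then $\sum_lk_l4^l\le n$, since every completed promotion to level $l$ uses at least $4^l$ samples. Summing (5) shows that the index of $a$ ever exceeds $\mu_a$ with probability at most $e^{-3}$.

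Let $\mathcal E$ be the event that $\Delta_a\le2^{-s-1}$ and the index of $a$ never exceeds $\mu_a$. On $\mathcal E$, only arms with index at most $\mu_a$ are promoted.

An arm $i$ in shell $r\le s$ has $\mu_i-\mu_a>2^{-r-1}$ on $\mathcal E$. To be promoted from a level $l\ge r+2$, it must therefore have a sample mean at most $\mu_i-2^{-l}$ at that level. Let $M_{r,l}$ be $\mathbf 1_{\mathcal E}$ times the number of arms of shell $r$ promoted to level $l$, including an incomplete promotion. By (5),
$$4^l\,\mathbb EM_{r,l}\le4^l\,\frac{4n_r}m\,16^{-\max\{l-r-2,0\}}=\frac{64h_r}m\,4^{-|l-r-2|}.$$

On $\mathcal E$, these promotions use at most $3g(4^lM_{r,l})$ samples, where
$$g(x)=\int_0^x\log(e+n/y)\,dy\le2x\log(e+n/x).$$
The function $g$ is increasing and concave. By Jensen's inequality, the expected number of samples spent on shells $1,\dots,s$ on $\mathcal E$ is at most a constant times
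$$\sum_{r\le s}\frac{h_r}m\log\Big(e+\frac{nm}{h_r}\Big)\le\frac{G_s}m+\frac{H_s}m\log\Big(e+\frac{nm}{H_s}\Big).$$
Since $nm\ge CG_s\ge CH_s$, this expected number is at most $n/4$ when $C$ is large enough. The failure probability is thus at most $e^{-4}+e^{-3}+1/4<1/2$. □

### A.4 Proof of Lemma 5.3

Fix a phase with parameter $n$, and let $I$ be its output. For $s<\bar s$, let $F_s$ be the event $\Delta_I>2^{1-s}$. Let $F_{\bar s}$ be the event $\Delta_I>0$. We claim that
$$\Pr(F_s)\lesssim\min\{1,(\tau_s/n)^2\}.\tag{6}$$

Put $y=n/\tau_s$. We may assume that $y$ exceeds a large universal constant. Let $m$ attain the minimum in (2). Every $k\le y^{1/4}$ satisfies
$$v_{m,k}\,n\ge\tfrac12\sqrt y\,(G_s/m+4^s).$$
The corresponding searches are independent. By Lemma 5.2, one of them returns an arm with gap at most $2^{-s}$, except with probability $2^{-\lfloor y^{1/4}\rfloor}$.

Follow the path from that search's leaf to the root. By Lemma 4.1, match number $d=0,1,\dots$ on this path uses $b_d\gtrsim(3/2)^d\sqrt y\,4^s$ samples per arm. Put $\theta_d=2^{-s}(0.9)^d/10$. By Hoeffding's inequality, the winner's mean exceeds that of the arm arriving along the path by more than $\theta_d$ with probability at most
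$$e^{-b_d\theta_d^2}\le\exp\big(-c\sqrt y\,(1.215)^d\big).$$

Since $\sum_d\theta_d=2^{-s}$, we have $\Delta_I\le2^{1-s}$ except with probability $\mathcal O(y^{-2})$. When $s=\bar s$, the search returned an optimal arm. Then $\Delta_I\le2^{-\bar s}$, which forces $\Delta_I=0$. This proves (6).

Considering the smallest $s$ for which $F_s$ occurs gives $\Delta_I\le4\sum_s2^{-s}\mathbf 1_{F_s}$. The output is exploited for $4n$ rounds. Therefore
$$R_\infty\lesssim1+\sum_{s\le\bar s}2^{-s}\sum_{j\ge0}2^j\min\{1,(\tau_s/2^j)^2\}\lesssim\Gamma_\phi.\qquad\square$$

### A.5 Proof of Lemma 5.4

Fix epoch $j$, truncated at $T$, and write $\eta=\eta_j$. Unless stated otherwise, sums run over this epoch. We have $|\eta z_t|\le1/2$ and $\mathbb Ez_t^2\le4/\varepsilon$. Moreover, $z_t$ is conditionally unbiased for $\ell_{t,a_t}-\ell_{t,b_t}$.

Let $W'$ be the weight after the last update, before any reset. Since $1+W_t(1+\eta z_t)=(1+W_t)(1+\eta w_tz_t)$,
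$$\eta\sum_tw_tz_t\ge\log(1+W')-\delta.\tag{7}$$

*Adversarial regimes.* We have $\log W'\ge\log\delta+\eta\sum_tz_t-\eta^2\sum_tz_t^2$. Combining this with (7) gives
$$\mathbb E\sum_t(\ell_{t,A_t}-\ell_{t,b_t})=\mathbb E\sum_t(1-w_t)z_t\le\frac{1+\log(1/\delta)}\eta+\frac{4\eta2^j}\varepsilon.$$
The left side is also at most $2^j$. The smaller of these two bounds is $\mathcal O(\sqrt{2^j\log(1/\delta)/\varepsilon})$. Summing over epochs proves the first claim.

*Stochastic regimes.* Let $\chi_t$ indicate a comparison round. Let $\mathcal G$ be generated by the assignments of all rounds, the internal randomness of $\pi$ and D-Bracket, and the losses outside comparison rounds. All proposals are $\mathcal G$-measurable. Given $\mathcal G$, the $z_t$ are independent with means $\chi_t(\Delta_{a_t}-\Delta_{b_t})/\varepsilon$. Define
$$\alpha=\frac1\varepsilon\sum_t\chi_t\Delta_{a_t},\qquad\beta=\frac1\varepsilon\sum_t\chi_t\Delta_{b_t},\qquad X=-\mathbb E\Big[\sum_tw_tz_t\,\Big|\,\mathcal G\Big].$$
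Then $\mathbb E\alpha=\mathbb E\sum_t\Delta_{a_t}$ and $\mathbb E\beta=\mathbb E\sum_t\Delta_{b_t}$. The regret in the epoch is $\mathbb E\alpha+\mathbb EX$.

We bound $X$ in two ways. First, (7) gives $X\le\delta/\eta$. Second, $w_t\le W_t$ and $\mathbb E[W_t\mid\mathcal G]\le\delta e^{\eta\alpha}$, which give $X\le\delta e^{\eta\alpha}\beta$. Use the first bound when $\eta\alpha>1$ and the second otherwise. In both cases,
$$X\le\delta\alpha+e\delta\beta.$$

It remains to bound the regret of the proposals $a_t$ over the whole horizon. The assignment of round $t$ is independent of $a_t$. Given all assignments, $\pi$ faces at most $T$ i.i.d. rounds. Hence $(1-2\varepsilon)\,\mathbb E\sum_{t\le T}\Delta_{a_t}\le R_T(\pi)$. Summing over epochs proves the second claim. □

### A.6 Proof of Proposition 5.6

Gibbs' inequality with reference weights $2^{-(s-r+1)}$ gives $G_s\le2\sum_{r\le s}(s-r+1)h_r$. Equivalently,
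$$2^{-s}G_s\le2\sum_{r\le s}n_r2^r\kappa(s-r),\qquad\kappa(d)=(d+1)2^{-d}.\tag{8}$$

*Part (i).* Use the given $m$ in every $\tau_s$. Then apply (8), together with $\sum_rn_r2^r\le2C_1$ and $2^{\bar s}\le2/\Delta_{\min}$.

*Part (ii).* Put $U=\max_kk/\Delta_{(k)}$. Clearly $U\le C_1$. Let $P_s=1+|\{i:0<\Delta_i\le2^{-s-1}\}|$. Then
$$P_s\le\min\{N_{s+1},\,1+U2^{-s}\},\qquad n_r2^r\le2U,\qquad2^{\bar s}\le2U.$$
In $\tau_s$, choose the largest $m\in\mathcal M$ with $m\le P_s$. Since $\phi_0(m)\lesssim\sqrt m$,
$$\Gamma_{\phi_0}\lesssim\sum_{s\le\bar s}2^s\sqrt{1+U2^{-s}}+\sum_{s\le\bar s}P_s^{-1/2}\sum_{r\le s}n_r2^r\kappa(s-r).$$
The first sum is $\mathcal O(U)$.

For the second sum, group together the indices $s$ with $2^j\le P_s<2^{j+1}$. Let $\sigma$ be the smallest index in a nonempty group.

- The terms with $r\le\sigma+1$ contribute $\mathcal O(2^{-j/2}U)$, because $\sum_d(d+2)\kappa(d)<\infty$.
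- The shells $r\ge\sigma+2$ contain fewer than $2^{j+1}$ arms in total. They contribute at most a constant times $2^{-j/2}\sum_{k<2^{j+1}}U/k\lesssim2^{-j/2}(j+1)U$.

Summing over $j$ gives $\mathcal O(U)$.

*Part (iii).* Put $y_s=K2^{-4s/3}$. For $s\le\bar s$, we have $n_s\lesssim y_s$ and $N_{s+1}\asymp y_s$. By (8), $G_s\lesssim4^sy_s$. Choosing $m\asymp N_{s+1}$ gives $\tau_s\lesssim4^s\log^2(2+y_s)$. Since $y_{\bar s}\asymp1$, we obtain $\Gamma_{\phi_0}\lesssim2^{\bar s}\lesssim K^{3/4}$. □

### A.7 Proof of the bound in Remark 5.7

Fix $t\le\Delta_{\min}^{-2}$. Either $\pi$ exploits a suboptimal arm with probability at least $1/2$, or it exploits some optimal arm $i$ with probability at least $1/(2K)$.

In the second case, swap $i$ with an arm $j$ of gap $\Delta_{\min}$, and let $P'$ be the resulting law. By Cauchy–Schwarz and invariance under relabeling,
$$P(A_t=i)^2\le\big(1+\tfrac{16}3\Delta_{\min}^2\big)^tP'(A_t=i)\le e^6P(A_t=j).$$
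In both cases, round $t$ has regret $\Omega(\Delta_{\min}/K^2)$. Summing over $t$ proves the bound. □

## B Proofs for lower bound analysis

### B.1 Proof of Theorem 6.1

Let $\mathbb E_0$ refer to the instance in which every arm is Bernoulli$(1/2)$. Let $T_i$ be the number of explorations of arm $i$ by time $T$, and define
$$Q(h)=\mathbb E_0\sum_i\min\{1,T_i/h^2\}^2.$$
Splitting a geometric sum at $h^2=T_i$ gives
$$\sum_{h\in\{1,2,4,\dots\}}h^2Q(h)\le\tfrac83T.\tag{9}$$

Let $c_0>0$ be a small universal constant, and put $p_m=16m/K$. The indices with $p_m\phi(m)>c_0$ contribute at most $32/c_0$ to $\sum_m1/\phi(m)$.

Fix any other $m$, and write $p=p_m\le c_0$. Choose the power of two $h=h_m$ for which $\Delta=1/(2h)$ satisfies
$$4\phi(m)K/m<\Delta^2T\le16\phi(m)K/m.\tag{10}$$
The assumption on $T$ ensures that $h\ge2$. We claim that
$$p_mQ(h_m)>c_0.\tag{11}$$

Suppose that (11) fails. Make each arm *good* independently with probability $p$. Good arms have mean $1/2-\Delta$, and the others have mean $1/2$. Fix $t\le T$.

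For each arm, consider the walk that counts observed zeros minus observed ones before round $t$, stopped on reaching $h$. Let $L_i$ be the likelihood ratio of mean $1/2-\Delta$ to mean $1/2$ along this stopped walk. Then
$$L_i\le e^{2\Delta h}=e,\qquad\mathbb E_0L_i=1,\qquad\mathbb E_0\sum_i(L_i-1)^2\le4e^2\Delta^2T.$$

Let $D$ consist of $A_t$ and the arms whose walks reached $h$. To bound its size, recall that $S_n^4-6nS_n^2+3n^2+2n$ is a martingale for the simple random walk $S_n$. Optional stopping and Cauchy–Schwarz give $\mathbb ES_\tau^4\le36\,\mathbb E\tau^2$ for bounded stopping times $\tau$.

Given the other arms' samples and the algorithm's randomness, $T_i$ is a stopping time for the samples of arm $i$. Take $\tau$ to be the minimum of $T_i$, $h^2$ and the hitting time of $h$. Markov's inequality, with the event $T_i>h^2$ counted separately, gives
$$\mathbb E_0|D|\le1+37Q(h).$$

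Now change measure and apply Jensen's inequality. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ and $\log\frac{1+2p}{1-p}\le4p$, we get
$$\begin{aligned}\Pr(D\text{ has no good arm})&=\mathbb E_0\Big[(1-p)^{|D|}\prod_{i\notin D}(1-p+pL_i)\Big]\\&\ge\exp\big(-4e^2p^2\Delta^2T-4p\,\mathbb E_0|D|\big).\end{aligned}$$
By (10), $p^2\Delta^2T\le256p\phi(m)\le256c_0$. For small enough $c_0$, the arm $A_t$ is therefore not good with probability at least $3/4$.

By Chebyshev's inequality, fewer than $m$ arms are good with probability at most $16m/(15m)^2<1/4$. Summing over $t$, some instance with at least $m$ good arms has $R_T\ge\Delta T/2$.

By (10), $\Delta T/2$ exceeds both $\sqrt{\phi(m)KT/m}$ and $\phi(m)K/(m\Delta)$. This contradicts (b). It also contradicts (a), after averaging over loss sequences with $S$ a set of $m$ good arms. Hence (11) holds.

Finally, (10) gives $1/\phi(m)\le1024h_m^2/(p_mT)$. Among the indices with $h_m=h$, the sum of $1/p_m$ is at most twice its largest term, and so at most $2Q(h)/c_0$ by (11). Using (9),
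$$\sum_{m\in\mathcal M}\frac1{\phi(m)}\le\frac{32}{c_0}+\frac{2048}{c_0T}\sum_hh^2Q(h)\lesssim1.\qquad\square$$

### B.2 Proof of Theorem 6.2

Set
$$\Delta=\frac1{8\sqrt T},\qquad\theta=17\lambda\sqrt{K/T},\qquad M_0=\Big\lfloor\frac K{1500\,\theta^2}\Big\rfloor,$$
where $T$ is large enough that $\theta\le1/4$ and $M_0\ge1$. Then $M_0\gtrsim1/(\lambda\Delta)^2$.

In the Bernoulli instances $\nu_\pm$, arm 1 has mean $1/2\pm\Delta$ and arm 2 has mean $1/2$. All other arms have mean $1/2+\Delta$. Both instances have a unique optimal arm and $\Delta_{\min}=\Delta$.

*Robustness forces exploration of the other arms.* Let $M$ count the explorations of arms $3,\dots,K$ by time $T$. We claim that $P_+(M\ge M_0)\ge1/2$.

Suppose not. For $i\ge3$, let $E_i$ be the event that $M<M_0$ and arm $i$ is exploited at most $T/2$ times. At most one arm is exploited more often than this, so the average of $P_+(E_i)$ over $i\ge3$ is at least $1/4$.

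Let $P_i$ be the law obtained from $\nu_+$ by lowering the mean of arm $i$ to $1/2-\theta$. Stop the interaction at time $T$, or earlier when arms $3,\dots,K$ have been explored $M_0$ times. Each $E_i$ is determined by this stopped history. The average KL divergence from $P_+$ to $P_i$ on it is at most
$$22\theta^2M_0/(K-2)\le1/32.$$
By Pinsker's inequality, $P_i(E_i)\ge1/8$ for some $i$. That instance has regret at least $\theta T/16>\lambda\sqrt{KT}$, a contradiction.

*These explorations delay learning.* Put the uniform prior on $\nu_\pm$, and draw an infinite sequence of samples of arm 1 in advance. Let $S_n$ be the number of ones minus the number of zeros among the first $n$ samples. Only arm 1 carries information about the instance. After $n$ samples of it, the posterior error probability is
$$e_n=\frac1{1+\gamma^{|S_n|}},\qquad\gamma=\frac{1+2\Delta}{1-2\Delta}\le e^{8\Delta}.$$

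Let $n(t)$ count the explorations of arm 1 before round $t$. The algorithm's Bayes regret over an infinite horizon is at least $\Delta\,\mathbb E\sum_te_{n(t)}$. The Bayes regret of $\pi_0$ equals $\Delta\,\mathbb E\sum_{n\ge0}e_n$. On every sample path,
$$\sum_{t\ge1}e_{n(t)}\ge\sum_{n\ge0}e_n+\sum_{t\le T:\,B_t\ne1}e_{n(t)}.$$
This also holds if arm 1 is explored finitely often, since the left side is then infinite.

By Kolmogorov's inequality, $\max_{n\le T}|S_n|\le3\sqrt T$ with $P_+$-probability at least $3/4$. On that event, $e_n\ge1/(1+e^3)$ for all $n\le T$. With prior probability at least $1/8$, this event and $M\ge M_0$ both occur.

The excess Bayes regret over $\pi_0$ is therefore $\Omega(\Delta M_0)=\Omega(1/(\lambda^2\Delta))$, and one of the two instances has at least this excess. On each instance, Hoeffding's inequality gives
$$R_\infty(\pi_0)\le\Delta\sum_{n\ge0}e^{-2n\Delta^2}\le1/\Delta.$$
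The theorem follows. □

### B.3 Proof of Proposition 6.3

Put $h=\lceil4\sqrt{T/K}\rceil$ and $\Delta=1/(16h)$. Split the arms into pairs. In each pair, an independent uniform sign selects a good arm with Bernoulli mean $1/2-\Delta$. Its partner has mean $1/2+\Delta$.

Each pair has a score that starts at zero. The score rises by one when the pair's first arm shows loss $0$ or its second arm shows loss $1$. It falls by one on the pair's other observations. When the score reaches $\pm h$, the adversary freezes it and gives both arms mean $1/2$ from then on.

The posterior mean of each sign has absolute value at most $4\Delta h=1/4$. The player's expected loss in each round is therefore at least $1/2-\Delta/4$.

Each observation raises the expected sum of squared scores by at most $1+4\Delta h\le2$. So in expectation at most $2T/h^2\le K/8$ of the $K/2$ pairs are frozen. The expected average loss of the good arms in each round is thus at most $1/2-3\Delta/4$.

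Hence some choice of signs gives $R_T^{(K/2)}\ge\Delta T/2\ge\sqrt{KT}/160$. Since $R_T^{(m)}$ is non-increasing in $m$, the bound holds for all $m\le K/2$. □
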